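\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}

\begin{document}
\title{Growth Rate of the Regret for Mixing Bandits with Heavy-Tailed Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax regret, against the best arm, of a bandit whose rewards form a stationary strongly mixing sequence with a bounded moment of order $p$ and a fixed gap between the means. For $1<p\leq 2$, one formula gives the exact order for every mixing rate that decays at least like some power. If $q=p/(p-1)$ and the rate is $m^{-r}$, the order is $\log n$ for $r\geq q$, $n^{(q-r)/(q+1)}$ for $1/q\leq r<q$, and $n^{1/p}$ for $0<r\leq 1/q$. Without mixing it is $n^{1/p}(\log n)^{1/q}$. For every $p>1$ we obtain a necessary and sufficient condition on the mixing rate for logarithmic regret, and we show that under $\varphi$-mixing no rate is needed. This answers, for stationary restless rewards, a question of Bubeck, Cesa-Bianchi and Lugosi.
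\end{abstract}

\section{Introduction}

Asset returns and network traffic often have heavy tails and long memory together. Suppose that a player chooses one of $K$ such sources, called arms, at each time, and sees only the reward of the chosen arm. The best arm may look poor for a long period and then pay a few very large rewards, just when the player has stopped looking at it. How much must the player lose in $n$ rounds, compared with always playing the best arm? This expected loss is the regret.

We begin with what is known. For i.i.d. rewards with a bounded moment of order $p\in(1,2]$, Bubeck, Cesa-Bianchi and Lugosi${}^{[4]}$ proved that the regret is of order $\log n$ when the gaps between the means are fixed. Agrawal et al.${}^{[1]}$ found the exact constant. The worst case over all gaps is of order $n^{1/p}$, by [4] and Wei and Srivastava${}^{[14]}$. For bounded dependent rewards, logarithmic regret was obtained by Tekin and Liu${}^{[12]}$ for finite Markov chains, and by Gr\"unew\"alder and Khaleghi${}^{[8]}$ for summable $\varphi$-mixing coefficients. Zadorozhnyi et al.${}^{[15]}$ bounded the pseudo-regret of bounded rewards under a weaker uniform mixing condition with a polynomial rate.

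Bubeck et al.${}^{[4]}$ asked whether their results extend to dependent reward processes. Motivated by this question, Tang and Han${}^{[11]}$ studied heavy-tailed $\varphi$-mixing sequences with $\varphi(m)=O(m^{-r})$, $r>2$. They split the sample mean into main parts and tailed parts and bounded the deviations of each, but did not derive a regret bound.

In this paper we answer the question for stationary rewards. Let $q=p/(p-1)$, let $a(m)$ bound the strong mixing coefficients, and keep the gap fixed. If $p\leq2$ and $a$ decays at least like some power, we prove that the minimax regret is of the exact order
\[
\log n+\Big(\sum_{0\leq k\leq\log_2 n}2^{kq/2}\min\{a(2^k),2^{-k/q}\}^{1/2}\Big)^{2/(q+1)} .
\]
For $a(m)=m^{-r}$ there are two transitions. The regret is logarithmic if and only if $r\geq q$. When $r\leq1/q$, a fixed gap gives no improvement over the i.i.d. worst case $n^{1/p}$. With no mixing at all, the regret exceeds that worst case by the factor $(\log n)^{1/q}$.

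The two parts of a reward have different roles. The main parts identify the best arm at time $t$, with an error probability of about $a(t)$. The tailed parts decide the cost of an error, since the large rewards can be concentrated on the event that the player is wrong. Our policy therefore selects a favourite arm from the main parts, and guards against the tailed parts by an adversarial algorithm started near that arm.

Several tools come from earlier work. The adversarial algorithm is an implicitly normalized forecaster of Audibert and Bubeck${}^{[2]}$. It has a logarithmic barrier, as in Wei and Luo${}^{[13]}$, and a second term, in the spirit of Bubeck, Cohen and Li${}^{[5]}$. Cheng et al.${}^{[6]}$ used the logarithmic barrier to get regret $n^{1/p}$, up to logarithms, for heavy-tailed adversarial losses; Lemma 4(a) is a bound of that kind. Guarantees that favour one arm were studied by Lattimore${}^{[10]}$. Rare large rewards are known to force exploration when the scale is unknown, by Hadiji and Stoltz${}^{[9]}$ and Genalti and Metelli${}^{[7]}$. In our lower bounds the scale is known, and dependence produces the same effect.

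\section{Growth rate of the regret}

Fix $K\geq2$, $p\in(1,\infty)$ and $\Delta\in(0,1/4]$, and put $q=p/(p-1)$. Let $X_t=(X_{t,1},\dots,X_{t,K})$, $t\in\mathbb Z$, be strictly stationary with means $\mu_i=\E X_{t,i}$. Assume that, for some arm $*$,
\begin{equation}
\E|X_{t,i}|^p\leq1\ \text{ for all } i,\qquad \mu_*-\mu_i\geq\Delta\ \text{ for all } i\neq *. \tag{1}
\end{equation}
Let $\mathfrak F_j^k=\sigma(X_t,\,j\leq t\leq k)$, and let $a(m)\in[0,1]$, $m\geq1$, be nonincreasing. The mixing condition is
\begin{equation}
\alpha(m):=\sup_{E\in\mathfrak F_{-\infty}^0,\ F\in\mathfrak F_m^\infty}|\P(E\cap F)-\P(E)\P(F)|\leq a(m),\qquad m\geq1. \tag{2}
\end{equation}
A policy chooses the arm $I_t$ as a measurable function of the rewards $X_{s,I_s}$, $1\leq s<t$, and of a random seed independent of $X$. It may depend on $n,K,p,\Delta$ and $a$. For $n\geq3$, the regret and the minimax regret are
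\[
R_n(X)=n\mu_*-\E\sum_{t=1}^nX_{t,I_t},\qquad
\mathcal R_n(a)=\inf_{\text{policies}}\ \sup_{X\text{ satisfying (1)-(2)}}R_n(X).
\]
For most upper bounds we also assume that, for some $A\geq1$ and $\varepsilon\in(0,1)$,
\begin{equation}
a(m)\leq Am^{-\varepsilon}\ \text{ for all } m,\qquad\text{with }\varepsilon=1/q\text{ if }p>2. \tag{3}
\end{equation}
Positive constants $c,C$, and those implied by $\asymp$, depend only on $K,p,\Delta$ and, when (3) is assumed, on $A,\varepsilon$. We write $[x]_b=\max\{-b,\min\{x,b\}\}$ for the main part of $x$ at level $b$, and $Y_t=\max_i|X_{t,i}|$. Thus $\E Y_t^p\leq K$.

\textbf{Remark 1.} The model and the regret $R_n$ are those of [8]. The rewards evolve whether or not they are observed, and the arms may depend on each other. For i.i.d. rewards $R_n$ equals the pseudo-regret $\sum_t(\mu_*-\E\mu_{I_t})$. In general the two differ, because $I_t$ is correlated with $X_t$.

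We first estimate the sample mean. Put $b_0=(8/\Delta)^{q-1}$, so that $|\E[X_{t,i}]_{b_0}-\mu_i|\leq b_0^{1-p}=\Delta/8$, and define
\[
\delta(L)=\max_i\P\Big(\Big|\frac1L\sum_{t=1}^L[X_{t,i}]_{b_0}-\E[X_{1,i}]_{b_0}\Big|>\frac\Delta8\Big).
\]
The following bounds are of a classical type; compare Berbee${}^{[3]}$.

\textbf{Lemma 1.} \textit{Under (1)-(3), for all $i$ and $L\geq1$,
\begin{equation}
\E\Big|\frac1L\sum_{t=1}^LX_{t,i}-\mu_i\Big|\leq CL^{-\varepsilon/(2q)}. \tag{4}
\end{equation}
Moreover, there is a constant integer $h\geq1$ such that
\begin{equation}
\delta(L)\leq CL^{-\varepsilon},\qquad \delta(2^k)\leq C\big(a(2^{k-h})+2^{-(q+2)k}\big)\ \text{ for } k\geq h. \tag{5}
\end{equation}}

\textbf{Proof.} The covariance of $[X_{t,i}]_b$ and $[X_{t+m,i}]_b$ is at most $4b^2a(m)$ in modulus. Hence the average of $L$ consecutive main parts has variance at most $Cb^2L^{-\varepsilon}$. This gives the first bound in (5). The centred tailed parts have $L^1$ norm at most $2b^{1-p}$, and the choice $b=L^{\varepsilon/(2p)}$ gives (4).

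Choose integers $M\geq(q+2)/\varepsilon$ and $h$ with $2^h\Delta/(32b_0)\geq2M$. Divide $\{1,\dots,2^k\}$ into $2^h$ equal blocks. Call a block bad if its average of $[X_{t,i}]_{b_0}$ deviates from the expectation by more than $\Delta/16$. Each block is bad with probability at most $C2^{-k\varepsilon}$. If the whole average deviates by more than $\Delta/8$, a fraction at least $\Delta/(32b_0)$ of the blocks are bad. Then there are $M$ bad blocks, no two adjacent. By (2), any $M$ such blocks are all bad with probability at most $(C2^{-k\varepsilon})^M+Ma(2^{k-h})$. The number of choices is a constant, and (5) follows. \hfill$\Box$

Next we select a favourite arm. A \emph{poll} of size $m$ and width $L$ uses $K$ consecutive time intervals of length $L$. From the $i$th interval we draw $m$ independent uniform times, and we play arm $i$ at these times. The winner is the arm with the largest average of the observed values $[X_{t,i}]_{b_0}$. Repeated times are counted with multiplicity, and ties go to the smallest index. All times are drawn in advance, so the winner is defined even if the poll is not held. If every average is within $3\Delta/8$ of its mean $\mu_i$, arm $*$ wins. Hoeffding's inequality, applied conditionally on $X$, therefore gives
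\begin{equation}
\P(*\text{ loses the poll})\leq2K\exp\{-m\Delta^2/(128b_0^2)\}+K\delta(L). \tag{6}
\end{equation}

Put $N_k=3K2^k$ and call $(N_k,N_{k+1}]$ epoch $k$. Its first third contains no poll. Its middle third contains $k$ short polls, the $l$th of size $m_0l$ and width $\lfloor2^k/k\rfloor$. Its last third contains a long poll of size $m_0k$ and width $2^k$. Given a starting index $k_0$, the favourites $f_k$ are chosen as follows.
\begin{itemize}
\item The first poll held is the long poll of epoch $k_0-1$. Its winner is $f_{k_0}$.
\item In epoch $k\geq k_0$, the short polls are held in order until $f_k$ wins one. In that case polling stops for the epoch and $f_{k+1}=f_k$.
\item If $f_k$ loses all the short polls, the long poll is held and its winner is $f_{k+1}$.
\end{itemize}
Let $\mathcal T$ be the set of times drawn for the polls that are held.

\textbf{Lemma 2.} \textit{Under (1)-(3), there are constants $m_0,h,C_0$ with the following property. For any $k_0>h$, define $\pi_{k_0-1}=0$ and
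\begin{equation}
\pi_{k+1}=2^{-q-2}\pi_k+C_0\big(a(2^{k-h})+2^{-(q+2)k}\big),\qquad k\geq k_0-1. \tag{7}
\end{equation}
Then $\P(f_k\neq*)\leq\pi_k$ for $k\geq k_0$, and, uniformly in $k_0$,
\begin{equation}
\E\sum_{s\in\mathcal T,\,s\leq t}Y_s\leq C\log(2t),\qquad t\geq1. \tag{8}
\end{equation}}

\textbf{Proof.} Note that (5) remains true when $h$ is increased. By (5) and (6), arm $*$ loses the $l$th short poll of epoch $k$ with probability at most $2Ke^{-cm_0l}+C2^{-\varepsilon k/2}$. Let $F_k$ be the event that it loses at least one of the $k$ short polls, held or not. Taking $m_0$ and then $h$ large, we have $\P(F_k)\leq2^{-q-3}$ for $k\geq h$. Also, for large $m_0$, arm $*$ loses the long poll with probability at most $C(a(2^{k-h})+2^{-(q+2)k})$. This proves the bound for $f_{k_0}$.

If $k\geq k_0$ and $f_{k+1}\neq*$, then either $*$ loses the long poll, or $f_k\neq*$ and $F_k$ occurs. Given $X$, the events $\{f_k\neq*\}$ and $F_k$ are independent. Their conditional probabilities take values in $[0,1]$ and are measurable with respect to $\mathfrak F_{-\infty}^{N_k}$ and $\mathfrak F_{N_k+2^k}^\infty$, respectively. Hence
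\begin{equation}
\P(f_k\neq*,\ F_k)\leq\P(f_k\neq*)\P(F_k)+a(2^k). \tag{9}
\end{equation}
Induction gives $\P(f_k\neq*)\leq\pi_k$ if $C_0$ is large.

By (3) and (7), $\pi_k\leq C2^{-\varepsilon k}$. Count the long poll as poll $k+1$ of epoch $k\geq k_0$. For $l\geq1$, poll $l+1$ is held only if $f_k\neq*$ or $*$ loses poll $l$. This has probability at most $C(e^{-cl}+2^{-\varepsilon k/2})$. The times of poll $l+1$ are independent of $X$, so the sum of $Y_s$ over them has $L^p$ norm at most $C(l+1)$. By H\"older's inequality, epoch $k$ contributes to (8) at most
\[
C\sum_{l=0}^k(l+1)\big(e^{-cl}+2^{-\varepsilon k/2}\big)^{1/q}\leq C.
\]
Epoch $k_0-1$ contributes at most $Ck_0$. Only epochs with $2^k\leq t$ count, so (8) follows. \hfill$\Box$

We now describe the play outside the polls. For $b>0$ and $B\geq0$ put
\[
w(z)=\frac{2b}z+\Big(\frac Bz\Big)^p,\qquad z>0.
\]
For a score vector $G\in\mathbb R^K$ there is a unique $\lambda>\max_iG_i$ with $\sum_iw(\lambda-G_i)=1$. Write $z_i=\lambda-G_i$, and let $\mathbf w(G)$ be the probability vector with entries $w_i=w(z_i)$. Since $w_i\leq1$, we have $z_i\geq\max\{2b,B\}$. A \emph{step} with rewards $x\in[-b,b]^K$ draws an arm $J$ from $\mathbf w(G)$ and replaces $G$ by $G^+=G+(x_J/w_J)e_J$, where $e_J$ is the $J$th unit vector. It uses only $x_J$, and $\E G^+=G+x$. With $W$ an antiderivative of $w$, define
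\[
\Phi(G)=\min_{\lambda'>\max_iG_i}\Big\{\lambda'-\sum_iW(\lambda'-G_i)\Big\}.
\]
Since $W$ is concave, the minimum is attained at $\lambda$.

\textbf{Lemma 3.} \textit{For all $G,G'\in\mathbb R^K$ and $x\in[-b,b]^K$,
\begin{align}
\Phi(G')&\geq\Phi(G)+\langle\mathbf w(G),G'-G\rangle, \tag{10}\\
\E\Phi(G^+)&\leq\Phi(G)+\E x_J+\frac{p2^p\|x\|_2^2}{\max\{2b,B\}}. \tag{11}
\end{align}}

\textbf{Proof.} By concavity, $W(\lambda'-G_i')\leq W(z_i)+w_i(\lambda'-G_i'-z_i)$. Summing over $i$ gives (10). For (11), put $\xi=x_J/w_J$. Then $|\xi|\leq z_J/2$, because $w_J\geq2b/z_J$. For $y\geq z_J/2$ we have $|w'(y)|\leq pw(y)/y\leq p2^{p+1}w_J/z_J$. Using the same $\lambda$ in $\Phi(G^+)$, we obtain from Taylor's formula
\[
\Phi(G^+)-\Phi(G)\leq W(z_J)-W(z_J-\xi)\leq x_J+\frac{p2^px_J^2}{w_Jz_J}.
\]
Averaging over $J$ gives (11). \hfill$\Box$

To combine steps with polls, put $X_t'=X_t\mathbf 1(t\notin\mathcal T)$. At each time we make a step with rewards $x_{t,i}=[X'_{t,i}]_b$, using a separate seed, and call the drawn arm $J_t$. We play $J_t$ if $t\notin\mathcal T$, and the arm required by the poll otherwise. This is a valid policy, since the player knows whether $t\in\mathcal T$, and $x_t=0$ in that case. Its regret satisfies
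\begin{equation}
R_n(X)\leq2\E\sum_{t\in\mathcal T,\,t\leq n}Y_t+\sum_{t=1}^nr_t,\qquad r_t:=\E(X'_{t,*}-X'_{t,J_t}). \tag{12}
\end{equation}
Neither $X'$ nor the favourites depend on the seed of the steps. We may therefore apply Lemma 3 conditionally on $X$ and the polls.

\textbf{Lemma 4.} \textit{Let $p\leq2$ and $N\geq3$. Start from the score $G_0=0$, and make step $t$ with $B=0$ and $b=b_t$.}

\textit{(a) Under (1), if $\mathcal T=\emptyset$ and $b_t\equiv(N/\log N)^{1/p}$, then $\sum_{t\leq N}r_t\leq CN^{1/p}(\log N)^{1/q}$.}

\textit{(b) Under (1)-(3), if $\mathcal T$ is as in Lemma 2 and $b_t=t^{1/p}$, then $\sum_{t\leq N}r_t\leq CN^{1/p}$.}

\textbf{Proof.} Let $G_t$ be the score after step $t$. Define a probability vector $u$ by $u_i=b_N/(KN)$ for $i\neq*$, so that $u_*\geq1/K$. Up to an additive constant, the potential of step $t$ is
\[
\Phi_t(G)=\min_{\lambda>\max_iG_i}\Big\{\lambda-2b_t\sum_i\log\frac{u_i(\lambda-G_i)}{b_N}\Big\}.
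\]
Taking $\lambda=1$ gives $\Phi_1(0)\leq Cb_1\log N$. Since $\log y\leq y/2$, we have $\Phi_N(G)\geq\langle u,G\rangle$. Moreover,
\begin{equation}
|X'_{t,i}-x_{t,i}|\leq Y_t^pb_t^{1-p},\quad \frac{x_{t,i}^2}{b_t}\leq Y_t^pb_t^{1-p},\quad x_{t,*}-\langle u,x_t\rangle\leq\frac{2b_NY_t}N. \tag{13}
\end{equation}
Sum (11) over $t$ and use that the conditional mean of $G_N$ is $\sum_tx_t$. With (13), this gives
\begin{equation}
\sum_{t\leq N}r_t\leq C\Big(b_1\log N+b_N+\sum_{t\leq N}b_t^{1-p}\Big)+\sum_{t<N}\E\big(\Phi_{t+1}(G_t)-\Phi_t(G_t)\big)_+. \tag{14}
\end{equation}
In case (a) the last sum vanishes, and the claim follows.

In case (b) the first term is at most $CN^{1/p}$. Let $E_t$ be the event that $G_{t,*}-G_{t,i}\geq\Delta t/2$ for all $i\neq*$. We claim that $\P(E_t^c)\leq Ct^{-c}$.

Put $\ell=t^{1/(2q)}$ and $D=\{\sum_{s\leq t}Y_s\leq\ell t\}$, so that $\P(D^c)\leq C/\ell$. Given $X$ and the polls, $M_s=G_s-\sum_{v\leq s}x_v$ is a martingale. Let $\nu$ be the first $s$ with $\|M_s\|_\infty>\Delta t/8$. On $D$, for $s\leq\nu\wedge t$, we have $\|G_{s-1}\|_\infty\leq2\ell t$. Some weight in step $s$ is at least $1/K$, so $\min_iz_i\leq2Kb_s$ and $\max_iz_i\leq2Kb_s+4\ell t$. Thus every weight is at least $b_s/(C\ell t)$. By (13),
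\[
\E\big(\mathbf 1_D\|M_{\nu\wedge t}\|_2^2\big)\leq C\ell t\sum_{s\leq t}\frac{\E\|x_s\|_2^2}{b_s}\leq C\ell t^{1+1/p}.
\]
Hence $\P(D,\,\nu\leq t)\leq C\ell t^{-1/q}=C/\ell$. By (4), (8) and (13), we also have $\E|t^{-1}\sum_{s\leq t}x_{s,i}-\mu_i|\leq Ct^{-c}$. If $\nu>t$ and all these averages are within $\Delta/8$ of the $\mu_i$, then $E_t$ occurs. This proves the claim.

Now insert the minimizer $\lambda$ of $\Phi_t(G_t)$ into $\Phi_{t+1}(G_t)$. The numbers $z_i=\lambda-G_{t,i}$ satisfy $z_i\geq2b_t$ and $z_i\geq G_{t,*}-G_{t,i}$. Therefore
\begin{align*}
\Phi_{t+1}(G_t)-\Phi_t(G_t)&\leq2(b_{t+1}-b_t)\sum_i\log\frac{b_N}{u_iz_i}\\
&\leq Ct^{-1/q}\Big(\log\frac{2N}t+\mathbf 1_{E_t^c}\log t\Big).
\end{align*}
By the claim, the last sum in (14) is at most $C\sum_{t\leq N}t^{-1/q}\log(2N/t)\leq CN^{1/p}$. \hfill$\Box$

For the lower bound, let $X^0$ be the constant process in which arm 1 pays $1/4$ and all other arms pay $0$. For a given policy run on $X^0$, let $T$ be the expected number of times $t\leq n$ with $I_t\neq1$. For $2\leq 2^k\leq n$, let $T_k$ be the expected number of such times in $(2^{k-1},2^k]$. Then $T=4R_n(X^0)$ and $\sum_kT_k\leq T$. The next lemma builds a process in which arm 2 is best but occasionally imitates $X^0$.

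\textbf{Lemma 5.} \textit{For $k\geq2$, let $\omega_k\geq0$, $H_k\geq0$ and $\sigma_k,\tau_k\in(0,1]$ satisfy
\begin{equation}
\sum_k\omega_k\sigma_k^{1-p}\leq\frac14,\qquad 2^p\sum_k\omega_k\tau_kH_k^p\leq\frac14. \tag{15}
\end{equation}
There is a strictly stationary process $X^1$ satisfying (1), with $\alpha(m)\leq\sum_{k:\,2^k>m}\omega_k$, such that for every policy and every $n$,
\begin{equation}
R_n(X^1)\geq2^{-7}\sum_k{}'\,2^k\omega_k\tau_kH_k. \tag{16}
\end{equation}
The last sum is over those $k$ with $16T\leq2^k\leq n$, $\sigma_kT\leq1/4$ and $\tau_kT_k\leq1/4$.}

\textbf{Proof.} Independently for all $k\geq2$ and $s\in\mathbb Z$, declare $(s,s+2^k]$ to be a \emph{spell} of scale $k$ with probability $\omega_k2^{-k}$. A given time lies in a spell of scale $k$ with probability at most $\omega_k$, and $\sum_k\omega_k\leq1/4$ by (15). So almost surely each time lies in finitely many spells. The scale of a time is the largest scale of a spell containing it. A time of scale $k$ is \emph{hot} if it lies in the last quarter of a spell of scale $k$.

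Let $U_t,V_t$ be independent uniform variables on $[0,1]$, independent of the spells. All arms except arm 2 pay as in $X^0$. Arm 2 pays $1/2$ outside the spells, and at a time of scale $k$ it pays
\[
X^1_{t,2}=\frac1{2\sigma_k}\mathbf 1(U_t\leq\sigma_k)+H_k\mathbf 1(t\text{ is hot},\ V_t\leq\tau_k).
\]
This process is strictly stationary and $\mu_2\geq1/2$. By (15), $\E|X^1_{t,2}|^p\leq2^{-p}+1/4+1/4\leq1$. Hence (1) holds with $*=2$.

Rebuild the process after deleting all spells with $s<0$. Its part from time $m$ onward is independent of $\mathfrak F_{-\infty}^0$. This part agrees with $X^1$ unless a deleted spell contains $m$, which has probability at most $\sum_{2^k>m}\omega_k$. Let $E\in\mathfrak F_{-\infty}^0$ and $F\in\mathfrak F_m^\infty$, and let $F'$ be the event corresponding to $F$ for the rebuilt process. Then
\[
|\P(E\cap F)-\P(E)\P(F)|=\big|\E\big[(\mathbf 1_E-\P(E))(\mathbf 1_F-\mathbf 1_{F'})\big]\big|\leq\sum_{2^k>m}\omega_k.
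\]

The pair $(U_t,V_t)$ is independent of the spells and $I_t$ jointly. Given these, arm 2 has mean $1/2+\tau_kH_k$ at hot times of scale $k$, and mean $1/2$ at all other times. The other arms pay at most $1/4$. Therefore
\begin{equation}
R_n(X^1)\geq\sum_k\tau_kH_k\,\E\#\{1\leq t\leq n:\ t\text{ is hot of scale }k,\ I_t\neq2\}. \tag{17}
\end{equation}
Fix $k$ as in (16). Let $D_k$ be the event that exactly one spell of scale at least $k$ meets $[1,2^k]$, and that it has scale $k$ and $-2^{k-2}<s\leq0$. For $j\geq k$, fewer than $2^{j+1}$ possible spells of scale $j$ meet $[1,2^k]$. Thus
\[
\P(D_k)\geq\frac{\omega_k}4\Big(1-2\sum_j\omega_j\Big)\geq\frac{\omega_k}8.
\]
Condition on the spells and suppose that $D_k$ occurs. All times in $[1,s+2^k]$ then have scale $k$. Exactly $2^{k-2}$ of them are hot, and these lie in $(2^{k-1},2^k]$. Run the policy on $X^0$ and on $X^1$ with the same seed. The runs agree through time $s+2^k$ unless the run on $X^0$ plays arm 2 at some time $t\leq s+2^k$ with $X^1_{t,2}\neq0$. This has probability at most $\sigma_kT+\tau_kT_k\leq1/2$. So the conditional expectation of the count in (17) is at least $2^{k-3}-T_k\geq2^{k-4}$. This proves (16). \hfill$\Box$

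Let
\[
\tilde a(m)=\min\{a(m),m^{-1/q}\},\qquad S_n=\sum_{0\leq k\leq\log_2n}2^{kq/2}\,\tilde a(2^k)^{1/2}.
\]
The following theorem is the main result.

\textbf{Theorem 1.} \textit{Let $1<p<\infty$ and let $a$ satisfy (3). Then, for all $n\geq3$,
\begin{equation}
c\big(\log n+S_n^{2/(q+1)}\big)\leq\mathcal R_n(a)\leq C\big(\log n+S_n^{2/(q+1)}\big). \tag{18}
\end{equation}
The lower bound holds for every nonincreasing $a$, without (3).}

\textbf{Proof.} \emph{Upper bound.} Put $\rho=\log n+S_n^{2/(q+1)}>1$. Let $\rho_1=\rho^p$ if $p\leq2$, and $\rho_1=\rho$ if $p>2$. Then
\begin{equation}
a(2^j)\leq A\tilde a(2^j)\qquad\text{whenever }\rho_1\leq2^j\leq n. \tag{19}
\end{equation}
For $p>2$ this follows from (3). For $p\leq2$, suppose that $2^j\leq n$ and $a(2^j)>2^{-j/q}$. Then $S_n\geq2^{j(q-1/q)/2}$. Since $p(q-1/q)=q+1$, this gives $\rho^p>2^j$, which proves (19).

Run the polls of Lemma 2 with $k_0=h+1+\lceil\log_2\rho_1\rceil$. By (8), the first term in (12) is at most $C\log n$. If $p\leq2$, use the steps of Lemma 4(b) up to time $N=\min\{n,N_{k_0}\}\leq C\rho_1$. If $p>2$, take $J_t=1$ up to that time. In both cases $\sum_{t\leq N}r_t\leq C\rho$.

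It remains to treat the epochs $k\geq k_0$ with $N_k<n$. In the rest of the upper bound, sums over $k$ have this range. Put $v_k=2^{kq/2}\pi_k^{1/2}$. By (7), $v_{k_0-1}=0$ and
\[
v_{k+1}\leq\tfrac12v_k+C\big(2^{kq/2}a(2^{k-h})^{1/2}+2^{-k}\big).
\]
Together with (19), this gives
\begin{equation}
\sum_kv_k\leq C(1+S_n)\leq C\rho^{(q+1)/2}. \tag{20}
\end{equation}
In epoch $k$ we use the parameters
\[
b_{(k)}=\Big(\frac{2^k}\rho\Big)^{q-1},\quad\gamma_k=\Big(\frac{\pi_kb_{(k)}}{2^k}\Big)^{1/2},\quad Z_k=\frac{2b_{(k)}}{\gamma_k},\quad B_k=\gamma_k^{1/p}Z_k.
\]
At the start of the epoch we reset the score to $Z_ke_{f_k}$. All its steps are made with $b=b_{(k)}$ and $B=B_k$.

Let $u=\mathbf w(Z_ke_*)$. For $i\neq*$ we have $u_i\leq w(Z_k)=2\gamma_k$. Hence $x_{t,*}-\langle u,x_t\rangle\leq4K\gamma_kY_t$. Let $G$ be the score at the end of the epoch, or at time $n$ if that comes first. By symmetry, $\Phi(Z_ke_*)=\Phi(Z_ke_{f_k})$. So (10), applied at $Z_ke_*$, gives
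\[
\langle u,G-Z_ke_{f_k}\rangle\leq\Phi(G)-\Phi(Z_ke_{f_k})+Z_k\mathbf 1(f_k\neq*).
\]
Thus a wrong favourite costs the fixed amount $Z_k$, however large the rewards are on that event. Take expectations, apply (11), and add the error of clipping. The sum of $r_t$ over the times $t\leq n$ of epoch $k$ is then at most
\begin{equation}
C2^k\gamma_k+\pi_kZ_k+C2^k\E\big[Y_1\mathbf 1(Y_1>b_{(k)})\big]+C2^k\,\frac{b_{(k)}^{(2-p)_+}}{B_k}. \tag{21}
\end{equation}

We sum these terms over $k$. First, $2^k\gamma_k=\pi_kZ_k/2=\rho^{-(q-1)/2}v_k$. By (20), the first two terms sum to at most $C\rho$. In particular $\gamma_k\leq C\rho2^{-k}$. Second, $Y_1>b_{(k)}$ means $2^k<\rho Y_1^{p-1}$, so
\[
\sum_k2^k\E\big[Y_1\mathbf 1(Y_1>b_{(k)})\big]\leq2\rho\,\E Y_1^p\leq C\rho.
\]
Finally, $B_k=2b_{(k)}\gamma_k^{-1/q}$, so the last term of (21) is at most
\[
C2^k\gamma_k^{1/q}\,b_{(k)}^{-\min\{p-1,1\}}\leq C\rho\,(2^k/\rho)^{1/p-\min\{1,q-1\}}.
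\]
The exponent is negative and $2^k\geq\rho$, so these terms also sum to at most $C\rho$. By (12), $R_n(X)\leq C\rho$.

\emph{Lower bound.} Fix a policy, and let $R$ be the supremum of its regret under (1)-(2). Then $T\leq4R$. Modify $X^0$ by giving arm 2 i.i.d. Bernoulli$(1/2)$ rewards; this process satisfies (1)-(2). With probability at least $1/2$ over the seed, the run on $X^0$ leaves arm 1 in at most $2T$ rounds. For such a seed, the run on the modified process is identical with probability at least $4^{-T}$. For an i.i.d. process the regret is the pseudo-regret, so $R\geq4^{-T}(n-2T)/8$. It follows that $n\leq8R(1+4^{4R})$, and hence
\begin{equation}
R\geq c\log n. \tag{22}
\end{equation}

Put $\varrho=R+1$ and $\mathcal K=\{k:\ C_1\varrho^p\leq2^k\leq n\}$, where $C_1\geq64$ is a large constant. The indices outside $\mathcal K$ contribute to $S_n$ at most
\begin{equation}
\sum_{k\geq0:\,2^k<C_1\varrho^p}2^{k(q-1/q)/2}\leq C\varrho^{(q+1)/2}. \tag{23}
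\end{equation}
Define $\omega_k\geq0$ by $\omega_k=0$ for $k\notin\mathcal K$ and $\sum_{j\geq k}\omega_j=\tilde a(2^k)$ for $k\in\mathcal K$. Then $\sum_{2^k>m}\omega_k\leq a(m)$ for all $m$, and $\sum_k\omega_k\leq C_1^{-1/q}\varrho^{1-p}$. For $k\in\mathcal K$ put
\[
\sigma_k=\frac1{16\varrho},\qquad\tau_k=\frac1{4(T_k+1)},\qquad V=\sum_{k\in\mathcal K}\omega_k\tau_k2^{kq}.
\]
If $V>0$, take $H_k=\frac12(4V)^{-1/p}2^{k(q-1)}$. Since $p(q-1)=q$, the second condition in (15) holds with equality. The first holds if $C_1$ is large. Every $k\in\mathcal K$ appears in the sum (16). Lemma 5 therefore gives $R\geq cV^{1/q}$, which is also true if $V=0$.

For $k\in\mathcal K$ we have $\tilde a(2^k)^{1/2}\leq\sum_{j\geq k}\omega_j^{1/2}$. Also $\sum_{k\in\mathcal K}\tau_k^{-1}\leq4(T+\log_2n)\leq C\varrho$ by (22). By the Cauchy--Schwarz inequality,
\[
\sum_{k\in\mathcal K}2^{kq/2}\tilde a(2^k)^{1/2}\leq C\sum_{k\in\mathcal K}2^{kq/2}\omega_k^{1/2}\leq C\Big(V\sum_{k\in\mathcal K}\tau_k^{-1}\Big)^{1/2}\leq C\varrho^{(q+1)/2}.
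\]
With (23), this shows $S_n^{2/(q+1)}\leq C(R+1)$. In view of (22), the proof is complete. \hfill$\Box$

\textbf{Remark 2.} The process $X^1$ in this proof is $n$-dependent. Its rewards are nonnegative, and only one of its arms is random. So the lower bound does not come from dependence between the arms.

When $a\equiv1$, condition (2) is empty and the rewards are merely stationary. The order of the regret is then larger than in (18).

\textbf{Theorem 2.} \textit{If $1<p\leq2$ and $a\equiv1$, then $\mathcal R_n(a)\asymp n^{1/p}(\log n)^{1/q}$.}

\textbf{Proof.} The upper bound is Lemma 4(a). For the lower bound we may assume, by (22), that $n$ is large. Put
\[
H=\Big(\frac n{\log n}\Big)^{1/p},\quad m=2\Big\lfloor\frac{p-1}2\log_2H\Big\rfloor,\quad L=\Big\lfloor\frac nm\Big\rfloor,\quad d_k=2^{k-m-1}\ \ (1\leq k\leq m).
\]
Then $m\asymp\log n$ and $L\asymp H^p$. For $m/2<k\leq m$ let $\tau_k=64d_k/H$ and $\omega_k=1/(\tau_kH^p)$. For these $k$ we have $H^{-(p-1)/2}\leq d_k\leq1/2$. Hence $\tau_k\leq1$, $\sum_k\omega_k\leq1$ and $1/\tau_k\leq L$.

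Divide $\mathbb Z$ into periods of length $2mL\geq n$, with a uniformly distributed offset. Each period consists of $m$ phases of length $L$, followed by a pause of length $mL$. We define two processes.

In $X^2$, arm 1 pays $0$ in the phases and $1/2$ in the pause. Every other arm pays $-d_k$ in phase $k$ and $0$ in the pause.

In $X^3$, arm 1 always pays $0$, the arms $i\geq3$ pay as in $X^2$, and arm 2 pays $1/2$ in the pause. Each period independently has type $k\in(m/2,m]$ with probability $\omega_k$, and type $0$ otherwise. In a period of type $k$, arm 2 pays $-d_j$ in each phase $j\leq k$ and $0$ in the later phases. If $k>0$, then at each time of phase $k$ it also pays a bonus $H$, independently with probability $\tau_k$.

Both processes are strictly stationary, and $X^2$ satisfies (1) with $*=1$. In $X^3$,
\[
\E|X^3_{t,2}|^p\leq2^{-p}+\frac1{2m}\sum_k\omega_k\tau_kH^p\leq1.
\]
Since $\tau_kH\geq\sum_{j\leq k}d_j$, we have $\mu_2\geq1/4$, while the other means are at most $0$. So $X^3$ satisfies (1) with $*=2$.

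Let $D$ be the event that time 1 lies in one of the phases $1,\dots,m/2$; then $\P(D)=1/4$. On $D$, the phases $k>m/2$ of this first period lie in $[1,n]$. Let $Q_k$ be the expected number of times with $I_t\neq1$ in phase $k$ of that period, for the run on $X^2$ and given $D$. In $X^2$ no arm ever pays more than arm 1, so
\[
R_n(X^2)\geq\frac14\sum_{k>m/2}d_kQ_k.
\]
If $\tau_kQ_k>1/4$ for at least $m/4$ of these indices, then $R_n(X^2)\geq2^{-12}mH$.

Otherwise $\tau_kQ_k\leq1/4$, and so $Q_k\leq L/4$, for at least $m/4$ indices. For such a $k$, condition on $D$ and on the first period having type $k$. Use the same seed and offset for $X^2$ and $X^3$. The two runs agree through phase $k$ unless a bonus is observed, and this has probability at most $\tau_kQ_k$. The run on $X^3$ therefore plays arm 1 in phase $k$ at least $3L/4-Q_k\geq L/2$ times in expectation.

In $X^3$ all arms except arm 2 pay at most $0$, so $R_n(X^3)\geq\E\sum_{t\leq n}X^3_{t,2}\mathbf 1(I_t\neq2)$. The negative payments of arm 2 in $[1,n]$ have expected total size at most that of one period, which is at most $\sum_k2\omega_kd_kL$. Since $\omega_k\tau_kH=H^{1-p}$ and $\omega_kd_k=H^{1-p}/64$, we obtain
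\[
R_n(X^3)\geq\frac m4\cdot\frac14\cdot\frac L2\,H^{1-p}-\frac m2\cdot\frac{2L}{64}\,H^{1-p}=\frac{mL}{64}H^{1-p}.
\]
Both $mH$ and $mLH^{1-p}$ are of order $n^{1/p}(\log n)^{1/q}$. \hfill$\Box$

Theorem 1 and its proof have the following consequences. The first is an exact criterion, with no side condition on $a$.

\textbf{Corollary 1.} \textit{Let $1<p<\infty$ and let $a$ be nonincreasing. Then $\mathcal R_n(a)=O(\log n)$ if and only if
\begin{equation}
\sum_{k=0}^j2^{kq/2}a(2^k)^{1/2}=O\big(j^{(q+1)/2}\big)\qquad(j\to\infty). \tag{24}
\end{equation}}

\textbf{Proof.} Condition (24) implies $a(m)=O(m^{-1/q})$, so the upper bound in (18) applies. Conversely, logarithmic regret and the lower bound give (24) with $\tilde a$ in place of $a$. Since $2^{k(q-1/q)/2}$ grows exponentially, $\tilde a(2^k)=a(2^k)$ for all large $k$. \hfill$\Box$

For example, if $a(m)$ is of order $m^{-q}(\log m)^s$ with $s\geq0$, the regret is of order $(\log n)^{\max\{1,(s+2)/(q+1)\}}$. It is logarithmic exactly when $s\leq1/(p-1)$.

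\textbf{Corollary 2.} \textit{Let $1<p\leq2$ and $a(m)=m^{-r}$. With constants depending also on $r$,
\[
\mathcal R_n(a)\asymp
\begin{cases}
n^{1/p}(\log n)^{1/q}, & r=0,\\
n^{1/p}, & 0<r\leq1/q,\\
n^{(q-r)/(q+1)}, & 1/q\leq r<q,\\
\log n, & r\geq q.
\end{cases}
\]
The last two lines hold for every $p\in(1,\infty)$.}

\textbf{Proof.} The case $r=0$ is Theorem 2. For $0<r<q$ we have $S_n\asymp n^{(q-\max\{r,1/q\})/2}$. For $r\geq q$ we have $S_n\leq1+\log_2n$. Apply Theorem 1. \hfill$\Box$

The failure of logarithmic regret for $r<q$ does not require a process that changes with $n$ or with the policy.

\textbf{Corollary 3.} \textit{Let $1<p<\infty$, $0<r<q$, $s=\max\{r,1/q\}$ and $\theta=(q-s)/(q+1)$. There is one process $X^1$, satisfying (1) and $\alpha(m)\leq m^{-r}$, such that for every policy and every $n\geq4$,
\[
\max\{R_n(X^0),R_n(X^1)\}\geq c\,n^\theta/(\log n)^2.
\]}

\textbf{Proof.} In Lemma 5 take $\omega_k=c_1k^{-2}2^{-ks}$, $\sigma_k=\tau_k=2^{-k\theta}$ and $H_k=2^{k(s+\theta)/p}$ for all $k\geq2$. Since $\theta(p-1)\leq1/q\leq s$, both (15) and the mixing bound hold for small $c_1$. Let $2^k\leq n<2^{k+1}$. If $T>2^{k\theta}/16$, then $R_n(X^0)=T/4\geq cn^\theta$. Otherwise $k$ appears in (16). Its term is $c_1k^{-2}2^{k\theta}$, because $1-(s+\theta)/q=\theta$. \hfill$\Box$

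Finally, consider the coefficient used in [8] and [11],
\[
\varphi(m)=\sup\{|\P(F|E)-\P(F)|:\ E\in\mathfrak F_{-\infty}^0,\ \P(E)>0,\ F\in\mathfrak F_m^\infty\}.
\]

\textbf{Corollary 4.} \textit{Let $1<p<\infty$, and let $\varphi_0(m)$ decrease to $0$, however slowly. The minimax regret over the stationary processes with (1) and $\varphi(m)\leq\varphi_0(m)$ is of order $\log n$, with constants depending also on $\varphi_0$.}

\textbf{Proof.} The bound (22) used only i.i.d. processes, so it still holds. For the upper bound, choose $g$ with $2b_0\varphi_0(g)\leq\Delta/16$. Then $\E([X_{t,i}]_{b_0}|\mathfrak F_{-\infty}^{t-g})$ is almost surely within $\Delta/16$ of $\E[X_{t,i}]_{b_0}$. Azuma's inequality along each residue class modulo $g$ gives $\delta(L)\leq Ce^{-cL}$. Thus (5) holds with $a\equiv0$ and $\varepsilon=1/q$. In place of (9) we have, for $k\geq h$ and $h$ large,
\[
\P(f_k\neq*,\ F_k)\leq\P(f_k\neq*)\big(\P(F_k)+\varphi_0(2^k)\big)\leq2^{-q-2}\P(f_k\neq*).
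\]
So Lemma 2 holds with $a\equiv0$. Repeat the upper bound of Theorem 1 with $\rho=\rho_1=\log n$, $S_n=0$, and $J_t=1$ up to time $N_{k_0}$. That argument then uses mixing only through Lemma 2. \hfill$\Box$

\textbf{Remark 3.} Thus the condition $\varphi(m)=O(m^{-r})$, $r>2$, of [11] is more than logarithmic regret requires. For strong mixing, the same condition on $r$ is not enough when the variance may be infinite: if $p<2$, the regret is polynomial for every $r\in(2,q)$.

\section{Conclusion}

For stationary rewards with a bounded moment of order $p$ and a fixed gap, the logarithmic regret of the i.i.d. case survives $\varphi$-mixing at any rate. It survives strong mixing exactly under condition (24). Beyond that point, Theorems 1 and 2 give the exact order in $n$. For $p\leq2$ they cover every rate with a polynomial upper bound, as well as the case of no mixing.

Our policies use $n$, $p$, $\Delta$ and the bound on the mixing coefficients, and we have not determined the best dependence on $K$ and $\Delta$. For rates that violate (3), apart from the case in Theorem 2, the lower bound of Theorem 1 holds but the exact order remains open.

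\end{document}
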